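# Tropical isoperimetry for phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropical $k$-means clustering uses the asymmetric tropical distance to divide the Bergman fan $B(K_N)$ of equidistant trees into regions. We ask how small the neighbourhood of a region of given volume can be. Although $B(K_N)$ branches, we show that it satisfies the same sharp isoperimetric inequality as a vector space, for both directions of the distance. All outgoing balls of a given radius have the same volume, and all are extremal. Incoming balls are larger by a factor between $1$ and $(N-1)!$.

## 1. Introduction

An equidistant phylogenetic tree on $N\ge3$ taxa is determined by its $n=\binom N2$ leaf-to-leaf distances. Up to adding a constant, these vectors form the Bergman fan $B(K_N)\subseteq\mathbb R^n/\mathbb R\mathbb 1$, which has dimension $m:=N-2$. Lenzen and Weis [LW26] cluster such trees with the *asymmetric tropical distance*
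$$d_\Delta(x,y)=\sum_{e}(y_e-x_e)+n\max_e\{x_e-y_e\}.$$
To understand which trees a cluster can contain, they propose to study the intersection of a ball with $B(K_N)$.

A cluster is well delimited if few trees lie near its border. Since $d_\Delta$ is not symmetric, a set $A\subseteq B(K_N)$ has an *outgoing* and an *incoming* neighbourhood,
$$\begin{aligned}
U_R^+(A)&:=\{t\in B(K_N)\mid d_\Delta(a,t)\le R\text{ for some }a\in A\},\\
U_R^-(A)&:=\{t\in B(K_N)\mid d_\Delta(t,a)\le R\text{ for some }a\in A\}.
\end{aligned}$$
For a single tree $c$ we obtain the *balls* $U_R^\pm(c)$. Tropical $k$-means measures distances from the sites to the centroid, so its balls are the incoming ones. We are led to the isoperimetric problem: *among all sets of trees of a given volume, how small can the neighbourhood be, and are balls optimal?*

In a vector space, the Brunn–Minkowski inequality answers this question. Tree space, however, is neither closed under addition nor a manifold. It is glued from many cones, and the unit ball of $d_\Delta$ changes from cone to cone.

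### 1.1. Our contribution

We normalize the volume on each cone so that its unit ball has volume one. Our main result (Theorem 4.3) is that every nonempty compact set $A\subseteq B(K_N)$ satisfies
$$\operatorname{vol}\big(U_R^\pm(A)\big)^{1/m}\ \ge\ \operatorname{vol}(A)^{1/m}+R .$$
For both signs, this is best possible for all values of $N$, $R$ and $\operatorname{vol}(A)$.

We also measure the balls. An outgoing ball has volume exactly $R^m$, wherever its center lies and however many tree types it meets (Theorem 3.1). So every outgoing ball is extremal. For an incoming ball, the ratio $\operatorname{vol}U_R^-(c)/R^m$ grows monotonically from
$$\kappa(c):=\prod_{v\text{ inner node of }c}(\#\text{children of }v-1)!$$
to $(N-1)!$ (Theorem 3.3). Thus the star tree has $(N-1)!$ times as much volume within reach as a well resolved centroid. For the eight taxa of the apicomplexa dataset in [LW26], this factor is $5040$.

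### 1.2. Structure of the paper

Section 2 introduces the volume and an integration by parts on tree space. Balls are measured in Section 3, and the isoperimetric inequality is proved in Section 4. Section 5 draws consequences for clustering, and Section 6 collects open questions.

### 1.3. Related work

The distance $d_\Delta$ goes back to Amini and Manjunath [AM10] and was applied to trees by Comăneci and Joswig [CJ24]. Both kinds of balls around the star tree in $B(K_4)$ are drawn in [LW26, Figure 1].

The tropical isoperimetric results known to us concern the flat torus. Rosenmann [Ros26] treats the symmetric tropical norm, while Depersin, Gaubert and Joswig [DGJ16] bound a tropical analogue of the volume of a polytope. Brendle's inequality for minimal submanifolds [Bre21] is similar in spirit to ours, but concerns the Euclidean perimeter. On tree space, Yoshida et al. [YBMH22] report experiments suggesting that the symmetric tropical kernel has a normalizing constant independent of its center. Theorem 3.1 proves this property for the outgoing asymmetric kernel and our volume. It does not decide the symmetric case.

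A one-dimensional relative of Theorem 3.1 is Yu's identity between the area and the degree of a tropical curve in a simplex [Yu13]. The constants $1$ and $(N-1)!$ occur as intersection numbers of $B(K_N)$ in the work of Huh and Katz [HK12]. The proof of Theorem 3.3 adapts the monotonicity formula for minimal surfaces; see [Sim83].

Our main proof follows Gromov's transport argument [Gro86], in its version for gradients of convex functions; see [FMP10]. The difficulty is to find a potential which behaves well where the fan branches. This is related to Monge–Ampère equations on non-archimedean [BFJ15] and tropical [BMP26, APW26] spaces. We need only a subsolution, which we build from polynomials by linear algebra. The idea of distributing conditions on polynomials among many points by a variational problem comes from the work of Yu and Zhao on joints [YZ19].

## 2. Tree space from a metric perspective

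Let $E$ be the set of pairs of taxa. A *flat* $F\subseteq E$ consists of the pairs lying in a common block of a partition of the taxa. A vector $t\in\mathbb R^E$ is an ultrametric if and only if all its sublevel sets $\{t\le\tau\}$ are flats. The ultrametrics form the fan $\mathcal B(K_N)$, and $B(K_N)=\mathcal B(K_N)/\mathbb R\mathbb 1$; see [AK06].

Write $\Sigma x:=\sum_e x_e$. By the definition of $d_\Delta$, for representatives with $\Sigma(y-x)=R$ we have
$$d_\Delta(x,y)\le R\iff y\ge x .\tag{1}$$
We identify the torus with the Euclidean hyperplane $\{\Sigma=0\}$. The star tree is the origin.

### 2.1. Chambers and volume

Put $r:=N-1=m+1$. Consider a maximal flag of flats $\emptyset=F_0\subset F_1\subset\dots\subset F_r=E$. Each step merges two blocks. Let $L_i:=F_i\setminus F_{i-1}$ and $w_i:=|L_i|$. The *chamber* $\sigma$ of the flag consists of the trees
$$t=\sum_{i=1}^r h_i\mathbb 1_{L_i},\qquad h_1\le\dots\le h_r .$$
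In $B(K_N)$ it is an orthant with coordinates $y_i:=h_{i+1}-h_i$ for $1\le i\le m$. The chambers cover $B(K_N)$, and their relative interiors $\sigma^\circ$ are disjoint.

**Definition 2.1.** The measures $\operatorname{vol}$ on $B(K_N)$ and $\widehat{\operatorname{vol}}$ on $\mathcal B(K_N)$ are given on each chamber by
$$d\operatorname{vol}=\frac{m!}{n}\,w_1\cdots w_r\,dy,\qquad d\widehat{\operatorname{vol}}=w_1\cdots w_r\,dh .$$

The coordinate $s=\Sigma t$ equals $nh_1$ plus a linear function of $y$. Hence
$$\widehat{\operatorname{vol}}=\tfrac1{m!}\operatorname{vol}\otimes\, ds .\tag{2}$$
We use the same formula for $\operatorname{vol}$ on the linear span $H_\sigma\subseteq\{\Sigma=0\}$ of $\sigma$. By (1), the unit ball $\{v\in H_\sigma\mid d_\Delta(0,v)\le1\}$ is the simplex
$$\Delta_\sigma:=\operatorname{conv}\{v_1,\dots,v_r\},\qquad v_i:=\tfrac1{w_i}\mathbb 1_{L_i}-\tfrac1n\mathbb 1 .$$
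This is also the orthogonal projection of the standard simplex of $\mathbb R^E$ to $H_\sigma$. Coning its facets from the origin shows that its $dy$-measure is $\frac1{m!}\sum_i\prod_{j\ne i}w_j^{-1}$. Thus $\operatorname{vol}\Delta_\sigma=1$, which explains the normalization.

### 2.2. Integration by parts

A *wall* is a facet $\{y_i=0\}$ of a chamber. The chambers $\sigma_1,\dots,\sigma_q$ containing it arise by replacing $F_i$ with one of the flats $F^{(1)},\dots,F^{(q)}$ strictly between $F_{i-1}$ and $F_{i+1}$. Either two disjoint pairs of blocks are merged and $q=2$, or three blocks are merged and $q=3$. In both cases,
$$\text{the sets }F^{(j)}\setminus F_{i-1}\text{ partition }F_{i+1}\setminus F_{i-1}.\tag{3}$$

Let $\varphi\colon\mathcal B(K_N)\to\mathbb R$ satisfy $\varphi(t+\lambda\mathbb 1)=\varphi(t)+\delta\lambda$ for a constant $\delta$, its *degree*. We write $\partial_i\varphi=\partial_i^\sigma\varphi$ for the derivative with respect to $h_i$ in the chamber $\sigma$. The restriction of $\varphi$ to $B(K_N)$ has Euclidean gradient
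$$\nabla\varphi=\sum_i\partial_i\varphi\cdot v_i .\tag{4}$$

**Definition 2.2.** Such a function $\varphi$ is *admissible* if on every chamber it is a convex quadratic polynomial or a maximum of finitely many affine functions, and if almost everywhere on each wall $\{y_i=0\}$,
$$\sum_{j=1}^q\partial_i^{\sigma_j}\varphi\ \le\ (\partial_i+\partial_{i+1})\varphi .\tag{5}$$

The right-hand side is a derivative along the wall, so it does not depend on the chamber. For a function which is convex on every chamber, its distributional Laplacian with respect to $\operatorname{vol}$ is a nonnegative measure on $\bigcup_\sigma\sigma^\circ$. We denote this measure by $\Lambda_\varphi$.

Given a nonempty compact set $A$ and $\epsilon>0$, define the Lipschitz functions
$$f^+(t):=\min_{a\in A}d_\Delta(a,t),\qquad f^-(t):=\min_{a\in A}d_\Delta(t,a),\qquad g^\pm:=\max\{0,1-f^\pm/\epsilon\}.$$

**Lemma 2.3.** *Fix a sign. Let $\varphi$ be admissible, and suppose that $\pm\nabla\varphi\in\rho\Delta_\sigma$ almost everywhere on $\sigma\cap U_\epsilon^\pm(A)$ for every chamber $\sigma$. Then*
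$$\int g^\pm\,d\Lambda_\varphi\ \le\ \frac\rho\epsilon\big(\operatorname{vol}U_\epsilon^\pm(A)-\operatorname{vol}A\big).$$

*Proof.* Write $g=g^\pm$. The $y$-coordinates of $\nabla\varphi$ are $Y_i=\partial_{i+1}\varphi/w_{i+1}-\partial_i\varphi/w_i$. Apply the divergence theorem on each polyhedron on which $\varphi$ is smooth. The jumps inside $\sigma^\circ$ are part of $\Lambda_\varphi$, so
$$\int_{\sigma^\circ}g\,d\Lambda_\varphi+\int_\sigma\langle\nabla g,\nabla\varphi\rangle\,d\operatorname{vol}=-\frac{m!}{n}\,w_1\cdots w_r\sum_{i=1}^m\int_{\{y_i=0\}}g\,Y_i\prod_{l\ne i}dy_l .$$

Fix a wall $\{y_i=0\}$. Its coordinates, the numbers $w_l$ with $l\ne i,i+1$, and $\bar w:=w_i+w_{i+1}$ are the same in all adjacent chambers. In each of them,
$$w_iw_{i+1}Y_i=w_i(\partial_i+\partial_{i+1})\varphi-\bar w\,\partial_i\varphi .$$
By (3), the values of $w_i$ in these chambers add up to $\bar w$. By (5), the displayed terms therefore have a nonnegative sum. Summing over all chambers gives
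$$\int g\,d\Lambda_\varphi\le-\int\langle\nabla g,\nabla\varphi\rangle\,d\operatorname{vol}.$$

If $\pm v\in\rho\Delta_\sigma$, the triangle inequality gives $f^\pm(t+\eta v)\le f^\pm(t)+\eta\rho$ for $t\in\sigma^\circ$ and small $\eta>0$. Hence $-\langle\nabla g,\nabla\varphi\rangle\le\rho/\epsilon$ almost everywhere on $U_\epsilon^\pm(A)\setminus A$. Outside this set, $\nabla g$ vanishes almost everywhere. ∎

## 3. The volume of tropical balls

### 3.1. Outgoing balls

For $x\in\mathbb R^E$ with distinct coordinates, Kruskal's algorithm builds a maximal flag. In step $i$ it takes the pair $e_i\notin F_{i-1}$ with the smallest coordinate and merges the two blocks that $e_i$ joins. Put $\pi(x):=\sum_i x_{e_i}\mathbb 1_{L_i}$. This is the single linkage tree, the largest ultrametric below $x$; see [Ard04].

**Theorem 3.1.** *For all $c\in B(K_N)$ and $R\ge0$ we have $\operatorname{vol}U_R^+(c)=R^m$. Moreover, if $\xi\in\mathbb R^E$ has independent exponential coordinates of rate $\beta$, then the class of $\pi(c+\xi)$ in $B(K_N)$ has density*
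$$\frac{\beta^m}{m!}\,e^{-\beta d_\Delta(c,t)} .\tag{6}$$

*Proof.* Let $x=c+\xi$. The flat $\{c\le x_{e_i}\}$ contains $e_1,\dots,e_i$, and hence contains $F_i$. Thus $\pi(x)\ge c$.

The algorithm produces a given flag exactly when the minima $\min_{e\in L_i}x_e$ increase with $i$. In that case they are the coordinates $h_i$ of $\pi(x)$. For a fixed flag these minima are independent, and for $h\ge\max_{e\in L_i}c_e$,
$$\mathbb P\Big(\min_{e\in L_i}x_e>h\Big)=\exp\Big(-\beta\sum_{e\in L_i}(h-c_e)\Big).$$
The density of the minimum is $\beta w_i$ times this expression. So $\pi(x)$ has density $\beta^re^{-\beta\Sigma(t-c)}$ on $\{t\ge c\}$ with respect to $\widehat{\operatorname{vol}}$. By (1) and (2), passing to the class of $t$ means dividing by $m!$ and integrating over $\Sigma(t-c)\ge d_\Delta(c,t)$. This gives (6).

The density (6) integrates to one for every $\beta>0$. Therefore the image of $\operatorname{vol}$ under $d_\Delta(c,-)$ has Laplace transform $m!\beta^{-m}$. By uniqueness of Laplace transforms, this image is $mR^{m-1}dR$. ∎

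### 3.2. Incoming balls

Let $\operatorname{gap}(c)$ be the smallest positive difference between two coordinates of $c$, with $\operatorname{gap}(0):=\infty$.

**Lemma 3.2.** *If $0<R<\operatorname{gap}(c)$, then $\operatorname{vol}U_R^-(c)=\kappa(c)R^m$.*

*Proof.* Let $\gamma_1<\dots<\gamma_p$ be the values of $c$. Put $G_l:=\{c\le\gamma_l\}$ and $G_0:=\emptyset$, and consider
$$P_R:=\{t\in\mathcal B(K_N)\mid t\le c,\ \Sigma(c-t)\le R\}.$$
Every $t\in P_R$ satisfies $\{t\le\gamma_l\}=G_l$. So only flags containing all $G_l$ contribute to the measure of $P_R$.

Fix such a flag, and let $G(i)$ be the largest $G_l$ contained in $F_{i-1}$. Put $z_i:=\gamma_l-h_i$ if $F_i=G_l$ for some $l$, and $z_i:=h_{i+1}-h_i$ otherwise. This change of coordinates is unimodular, and $c-t=\sum_iz_i\mathbb 1_{F_i\setminus G(i)}$. Since $R<\operatorname{gap}(c)$, the chamber meets $P_R$ in the whole simplex $\{z\ge0,\ \sum_i|F_i\setminus G(i)|\,z_i\le R\}$. Its measure is
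$$\frac{R^r}{r!}\prod_i\frac{w_i}{|F_i\setminus G(i)|}.$$
Summing over flags gives $\widehat{\operatorname{vol}}\,P_R=\frac{R^r}{r!}\prod_l\zeta(G_{l-1},G_l)$. Here $\zeta(G,G)=1$ and
$$|F\setminus G|\,\zeta(G,F)=\sum_{F'}|F\setminus F'|\,\zeta(G,F'),\tag{7}$$
where $F'\supseteq G$ runs over the flats obtained by splitting one block of $F$ in two.

We claim that $\zeta(G,F)=\prod(b-1)!$, where the product is over the blocks of $F$, and $b$ counts the blocks of $G$ inside the block. For the induction step, fix $e\in F\setminus G$, lying in a block with count $b$. The flats $F'$ with $e\notin F'$ split this block and separate the ends of $e$. Since
$$\sum_{a=1}^{b-1}\binom{b-2}{a-1}(a-1)!\,(b-a-1)!=(b-1)!\,,$$
their values $\zeta(G,F')$ add up to the claimed product. Summing over $e$ and using (7) proves the claim.

Thus $\widehat{\operatorname{vol}}\,P_R=\kappa(c)R^r/r!$. By (1) and (2), this equals $\frac1{m!}\int_0^R\operatorname{vol}U_s^-(c)\,ds$. The integrand is monotone, so differentiating proves the lemma. ∎

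**Theorem 3.3.** *For every $c\in B(K_N)$, the ratio $\Theta_c(R):=\operatorname{vol}U_R^-(c)/R^m$ is nondecreasing in $R>0$. It equals $\kappa(c)$ for $R<\operatorname{gap}(c)$ and tends to $(N-1)!$ as $R\to\infty$.*

*Proof.* Let $\varphi(t)=\frac12\|t-c\|^2$ on $\{\Sigma=0\}$, extended with degree $0$. On this hyperplane $\partial_i\varphi=\sum_{e\in L_i}(t_e-c_e)$, so (5) holds with equality by (3). Hence $\varphi$ is admissible, and $\Lambda_\varphi=m\operatorname{vol}$. The vector $-\nabla\varphi(t)$ is the orthogonal projection of $c-t$ to $H_\sigma$. By (1), it lies in $\rho\Delta_\sigma$ whenever $d_\Delta(t,c)\le\rho$.

Write $V(R):=\operatorname{vol}U_R^-(c)$. Apply Lemma 2.3 to $A=U_R^-(c)$, for which $U_\epsilon^-(A)\subseteq U_{R+\epsilon}^-(c)$. We get
$$m\,V(R)\le(R+\epsilon)\,\frac{V(R+\epsilon)-V(R)}{\epsilon}.$$
So $(\log V)'\ge m/R$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative. Hence $\Theta_c$ is nondecreasing.

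The value for small $R$ is Lemma 3.2. The same lemma gives $\operatorname{vol}U_R^-(0)=(N-1)!\,R^m$ for all $R$. The limit now follows from
$$U^-_{R-d_\Delta(0,c)}(0)\subseteq U_R^-(c)\subseteq U^-_{R+d_\Delta(c,0)}(0).\qquad∎$$

**Example 3.4.** The fan $B(K_4)$ has twelve caterpillar chambers with $w=(1,2,3)$ and six balanced chambers with $w=(1,1,4)$. The outgoing unit ball around the star tree meets them in the triangles $5y_1+3y_2\le1$ and $5y_1+4y_2\le1$. Its volume is $\frac{12}{15}+\frac6{30}=1$. The incoming unit ball meets them in $y_1+3y_2\le1$ and $y_1+2y_2\le1$. Its volume is $\frac{12}3+\frac63=3!$.

## 4. The isoperimetric inequality

Fix a sign $\pm$ throughout this section. In view of Lemma 2.3, we look for admissible functions with gradient in $\pm\Delta_\sigma$ whose Laplacian is large on a prescribed set.

### 4.1. Potentials from polynomials

Let $W:=\{z\in\mathbb R^N\mid\sum_az_a=0\}$. For a flat $F$, let $W_F\subseteq W$ be spanned by the differences $\mathbf e_a-\mathbf e_b$ of unit vectors with $ab\in F$. Distinct flats give distinct subspaces. For each chamber, choose a basis $u_1,\dots,u_r$ of $W$ with $W_{F_i}=\langle u_1,\dots,u_i\rangle$ for all $i$.

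Put $W^+:=W$ and $u_i^+:=u_i$. Let $W^-$ be the dual space, with dual basis $u_i^-$. For $D\ge1$ and $0\neq p\in\operatorname{Sym}^DW^\pm$, expand $p=\sum_\alpha p_\alpha(u^\pm)^\alpha$ and define on the chamber
$$\psi_p(t):=\tfrac1D\max\{\pm\langle\alpha,h\rangle\mid p_\alpha\ne0\}.$$
We call $\pm\langle\alpha,h\rangle$ the *weight* of the monomial $(u^\pm)^\alpha$ at $t$. A *potential* is a maximum of finitely many functions of the form $\psi_p+\text{const}$.

**Lemma 4.1.** *The value $\psi_p(t)$ depends neither on the chamber containing $t$ nor on the chosen basis. Every potential $\varphi$ is admissible and satisfies $\pm\nabla\varphi\in\Delta_\sigma$ almost everywhere on each chamber $\sigma$.*

*Proof.* Let $W_{\le\tau}$ be the span of the $u_i^\pm$ with $\pm h_i\le\tau$. For the sign $+$ this is $W_{\{t\le\tau\}}$. For the sign $-$ it is the annihilator of $W_{\{t<-\tau\}}$. So it depends only on $t$. The monomials of weight at most $\tau$ span
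$$\sum_{\tau_1+\dots+\tau_D\le\tau}W_{\le\tau_1}\cdots W_{\le\tau_D},$$
and $D\psi_p(t)$ is the least $\tau$ for which this space contains $p$. This proves the first assertion.

A potential has degree $\pm1$ and is a maximum of affine functions on every chamber. The assertion on its gradient follows from (4). It remains to check (5), and we begin with $\psi_p$.

Let $t$ lie in the relative interior of a wall $\{y_i=0\}$. After excluding finitely many hyperplanes of the wall, two exponents of degree $D$ have the same weight at $t$ only if they agree in all positions $l\ne i,i+1$. Use the same vectors $u_l$, $l\neq i,i+1$, for all adjacent chambers. Fix a two-dimensional complement $Q$ of $W_{F_{i-1}}$ in $W_{F_{i+1}}$. For $\sigma_j$, choose $u_i,u_{i+1}\in Q$, with $u_i$ spanning the line $Q_j:=Q\cap W_{F^{(j)}}$. These $q$ lines are distinct.

The vectors $u_l^\pm$ and the plane $Q^\pm:=\langle u_i^\pm,u_{i+1}^\pm\rangle$ do not depend on $j$. The terms of $p$ of largest weight at $t$ add up to
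$$b\cdot\prod_{l\ne i,i+1}(u_l^\pm)^{\alpha_l}$$
for a nonzero binary form $b\in\operatorname{Sym}^\nu Q^\pm$, which is also independent of $j$. Hence $D(\partial_i+\partial_{i+1})\psi_p=\pm\nu$. Inside $\sigma_j$ we have $h_i<h_{i+1}$, and there are two cases.

- For the sign $+$, the dominant monomial near $t$ has the smallest exponent of $u_i$. This exponent is the multiplicity $\mu_j$ of $u_i$ as a factor of $b$, and $D\,\partial_i^{\sigma_j}\psi_p=\mu_j$.
- For the sign $-$, it has the smallest exponent of $u_{i+1}^-$, the linear form on $Q$ with kernel $Q_j$. This exponent is the multiplicity $\mu_j$ of $u_{i+1}^-$ in $b$, and $D\,\partial_i^{\sigma_j}\psi_p=\mu_j-\nu$.

In either case the $q$ linear factors are pairwise non-proportional, so $\sum_j\mu_j\le\nu$. For the sign $+$ this is (5). For the sign $-$ we get $\sum_j(\mu_j-\nu)\le(1-q)\nu\le-\nu$, which is again (5).

Finally, let $\varphi$ be any potential. Near almost every point of the wall, $\varphi$ agrees along the wall with one of its terms $\psi=\psi_p+\text{const}$. One enters $\sigma_j$ by decreasing $h_i$, and $\varphi\ge\psi$. Therefore $\partial_i^{\sigma_j}\varphi\le\partial_i^{\sigma_j}\psi$, and (5) passes from $\psi$ to $\varphi$. ∎

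### 4.2. Spreading the gradient

The space $\operatorname{Sym}^DW^\pm$ has dimension $M:=\binom{D+m}{m}$. This is also the number of points of the grid
$$\Gamma_D(\sigma):=\Big\{\pm\tfrac1D\sum_i\alpha_iv_i\ \Big|\ \alpha\in\mathbb Z_{\ge0}^r,\ \sum_i\alpha_i=D\Big\}\subseteq\pm\Delta_\sigma .$$
For $K\subseteq\sigma^\circ$, let $\partial\varphi(K)\subseteq H_\sigma$ be the set of subgradients of $\varphi|_\sigma$ at points of $K$.

**Lemma 4.2.** *Let $t_1,\dots,t_M\in\bigcup_\sigma\sigma^\circ$. There is a potential $\varphi$ such that, for every chamber $\sigma$ and every $K\subseteq\sigma^\circ$,*
$$|\partial\varphi(K)\cap\Gamma_D(\sigma)|\ \ge\ |\{j\mid t_j\in K\}| .$$

*Proof.* For an index $j$ and an exponent $\alpha$, let $\lambda_{j,\alpha}(p)$ be the coefficient $p_\alpha$ in the basis chosen for the chamber of $t_j$. Put $\omega_{j,\alpha}:=\pm\langle\alpha,h(t_j)\rangle/D$. Call a set $I$ of $M$ pairs $(j,\alpha)$ a *basis* if its functionals $\lambda_{j,\alpha}$ are linearly independent. For $a\in\mathbb R^M$ let
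$$\Psi(a):=\sum_ja_j+\max_{I\text{ basis}}\sum_{(j,\alpha)\in I}(\omega_{j,\alpha}-a_j).$$
The pairs with a fixed index $j$ form a basis. Choosing $j$ with $a_j$ minimal shows that $\Psi$ is bounded below. Being a maximum of finitely many affine functions, $\Psi$ therefore attains its minimum. Fix a minimizer $a$, and call a basis *optimal* if it attains the maximum at $a$.

For $J\subseteq[M]$ and small $\eta>0$ we have
$$0\le\Psi(a-\eta\mathbb 1_J)-\Psi(a)=\eta\Big(\max_{I\text{ optimal}}|\{(j,\alpha)\in I\mid j\in J\}|-|J|\Big).\tag{8}$$

Let $(j,\alpha)$ belong to an optimal basis $I$. Let $p$ satisfy $\lambda_{j,\alpha}(p)=1$ and be annihilated by the other functionals of $I$. If $\lambda_{j',\alpha'}(p)\ne0$, then replacing $(j,\alpha)$ with $(j',\alpha')$ gives a basis. By optimality, $\omega_{j',\alpha'}-a_{j'}\le\omega_{j,\alpha}-a_j$. So the function $\varphi_{j,\alpha}:=\psi_p+a_j-\omega_{j,\alpha}$ satisfies
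$$\varphi_{j,\alpha}(t_{j'})\le a_{j'}\quad\text{for all }j'.$$
Since $\lambda_{j,\alpha}(p)\neq0$, on the chamber of $t_j$ it also satisfies
$$\varphi_{j,\alpha}(t)\ge a_j\pm\tfrac1D\langle\alpha,h(t)-h(t_j)\rangle .$$

Choose one such function for every pair lying in an optimal basis, and let $\varphi$ be their maximum. For each of these pairs, the two inequalities show that $\varphi(t_j)=a_j$ and that $\pm\frac1D\sum_i\alpha_iv_i$ is a subgradient of $\varphi$ at $t_j$.

Now take $J=\{j\mid t_j\in K\}$. By (8), some optimal basis has at least $|J|$ pairs $(j,\alpha)$ with $j\in J$. Their exponents are distinct, because for $j\in J$ the functional $\lambda_{j,\alpha}$ depends only on $\alpha$. They provide the required grid points. ∎

We can now prove the main result.

**Theorem 4.3.** *Let $A\subseteq B(K_N)$ be nonempty and compact, and let $R\ge0$. For both signs,*
$$\operatorname{vol}\big(U_R^\pm(A)\big)^{1/m}\ \ge\ \operatorname{vol}(A)^{1/m}+R .$$
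*For the sign $+$, equality holds for every ball $A=U_\rho^+(c)$. For the sign $-$, it holds for $A=U_\rho^-(c)$ whenever $c$ is binary and $\rho+R<\operatorname{gap}(c)$.*

*Proof.* Suppose first that $\operatorname{vol}A>0$. Choose a sequence $t_1,t_2,\dots$ in $A\cap\bigcup_\sigma\sigma^\circ$ whose empirical measures converge weakly to the uniform distribution on $A$. For each $D$, apply Lemma 4.2 to the first $M$ points. This gives a potential $\varphi_D$, which we normalize by $\varphi_D(0)=0$.

By Lemma 4.1, these functions are uniformly Lipschitz on every chamber. After passing to a subsequence, they converge locally uniformly to a function $\varphi$ which is convex on every chamber.

*Claim 1.* Every compact $K\subseteq\sigma^\circ$ satisfies $\operatorname{vol}\partial\varphi(K)\ge\operatorname{vol}(K\cap A)/\operatorname{vol}A$.

*Proof of claim.* The set $\partial\varphi(K)$ is compact. Let $Z$ be a compact neighbourhood of it in $H_\sigma$. There is an open set $O$ with $K\subseteq O\subseteq\sigma^\circ$ such that $\partial\varphi_D(O)\subseteq Z$ for all large $D$. Otherwise, along a subsequence, there would be subgradients of $\varphi_D$ outside $Z$ at points converging to some $t\in K$. They are bounded, and any limit point is a subgradient of $\varphi$ at $t$ outside the interior of $Z$, which is impossible.

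The grids $\Gamma_D(\sigma)$ equidistribute in $\pm\Delta_\sigma$, which has volume one. Lemma 4.2 therefore gives
$$\frac{\operatorname{vol}(K\cap A)}{\operatorname{vol}A}\le\liminf_D\frac{|\{j\le M\mid t_j\in O\}|}{M}\le\limsup_D\frac{|Z\cap\Gamma_D(\sigma)|}{M}\le\operatorname{vol}Z .$$
Letting $Z$ shrink to $\partial\varphi(K)$ proves the claim.

*Claim 2.* We have $\Lambda_\varphi(A)\ge m\,(\operatorname{vol}A)^{1-1/m}$.

*Proof of claim.* We use Alexandrov's theorem on convex functions [Vil09, Theorem 14.25]. It states that for almost every $t\in\sigma^\circ$ there is a positive semidefinite operator $T(t)$ such that every subgradient at $t+v$ equals $\nabla\varphi(t)+T(t)v+o(\|v\|)$. Moreover, $\operatorname{tr}T$ is the density of the absolutely continuous part of $\Lambda_\varphi$.

Let $K$ be a small Euclidean ball around such a point. The expansion gives $\operatorname{vol}\partial\varphi(K)\le(\det T(t)+o(1))\operatorname{vol}K$ as the radius tends to zero. If $t$ is also a density point of $A$, then Claim 1 yields $\det T(t)\ge1/\operatorname{vol}A$. By the inequality of arithmetic and geometric means, $\operatorname{tr}T\ge m(\operatorname{vol}A)^{-1/m}$ almost everywhere on $A$. Integrating proves the claim.

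Now let $\epsilon>0$, and let $g^\pm$ be as in Lemma 2.3. The nonnegative measures $\Lambda_{\varphi_D}$ converge to $\Lambda_\varphi$ as distributions on $\bigcup_\sigma\sigma^\circ$, and hence vaguely. The function $g^\pm$ is continuous, nonnegative and equal to one on $A$. By Claim 2 and Lemmas 2.3 and 4.1,
$$m\,(\operatorname{vol}A)^{1-1/m}\le\int g^\pm d\Lambda_\varphi\le\liminf_D\int g^\pm d\Lambda_{\varphi_D}\le\frac{\operatorname{vol}U_\epsilon^\pm(A)-\operatorname{vol}A}{\epsilon}.\tag{9}$$

For an arbitrary nonempty compact set $A$, put $V(s):=\operatorname{vol}U_s^\pm(A)$. For $s>0$ the set $U_s^\pm(A)$ is compact and has positive volume. Its $\epsilon$-neighbourhood lies in $U_{s+\epsilon}^\pm(A)$. Applying (9) to it gives $(V^{1/m})'\ge1$ almost everywhere. Since $V^{1/m}$ is nondecreasing, integration over $[0,R]$ proves the inequality.

Finally, $U_R^\pm(U_\rho^\pm(c))\subseteq U_{\rho+R}^\pm(c)$. The stated equalities thus follow from Theorem 3.1 and Lemma 3.2, as $\kappa(c)=1$ for binary $c$. ∎

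*Remark 4.4.* The inequality uses only property (3), the bound $q\ge2$, and the subspaces $W_F$, whose ground field plays no role. It therefore holds on the Bergman fan of every loopless matroid of rank $r\ge2$ that is representable over a field. The proof of Theorem 3.1 does not need representability.

## 5. Consequences for clustering

We first return to the borders of clusters. Call a tree $t\in C$ *$R$-safe* if $d_\Delta(t,t')>R$ for every tree $t'\notin C$.

**Corollary 5.1.** *Let $C\subseteq B(K_N)$ be open and bounded, with volume $\rho^m>0$, and let $0\le R\le\rho$. The $R$-safe trees make up at most a fraction $(1-R/\rho)^m$ of $C$. Equality holds for every open outgoing ball.*

*Proof.* The $R$-safe trees form an open set. Each nonempty compact subset $A$ of it satisfies $U_R^+(A)\subseteq C$. So $\operatorname{vol}A\le(\rho-R)^m$ by Theorem 4.3, and the bound follows by inner regularity. In an open outgoing ball of radius $\rho$, the concentric open ball of radius $\rho-R$ is $R$-safe. Theorem 3.1 then gives equality. ∎

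The volume of incoming balls limits the loss that any $k$ centroids can achieve.

**Corollary 5.2.** *Let $t$ be a random tree whose density is at most $1/V$. For all $c_1,\dots,c_k\in B(K_N)$,*
$$\mathbb E\min_id_\Delta(t,c_i)\ \ge\ \frac{m}{m+1}\Big(\frac{V}{k\,(N-1)!}\Big)^{1/m}.$$
*Equality holds if $k=1$, $c_1$ is the star tree, and $t$ is uniform in the incoming ball of volume $V$ around it.*

*Proof.* Put $\rho^m:=V/(k(N-1)!)$. By Theorem 3.3, the minimum exceeds $s$ with probability at least $1-(s/\rho)^m$. Integrate over $0\le s\le\rho$. In the stated case this probability is exact by Lemma 3.2. ∎

Euclidean $k$-means maximizes a likelihood because the normalizing constant of a Gaussian does not depend on its mean. By (6), the same is true on tree space for the loss $\sum d_\Delta(c_i,t)$. The opposite order, used in [LW26], behaves differently.

**Corollary 5.3.** *Let $Z_\beta(c):=\frac{\beta^m}{m!}\int e^{-\beta d_\Delta(t,c)}\,d\operatorname{vol}(t)$. Then*
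$$\kappa(c)\le Z_\beta(c)\le Z_\beta(0)=(N-1)!\,,$$
*and $Z_\beta(c)\to\kappa(c)$ as $\beta\to\infty$.*

*Proof.* Fubini's theorem gives $Z_\beta(c)=\frac1{m!}\int_0^\infty s^me^{-s}\,\Theta_c(s/\beta)\,ds$. Now apply Theorem 3.3. ∎

Suppose the trees of cluster $C_i$ are drawn independently with density proportional to $e^{-\beta d_\Delta(t,c_i)}$. Up to a constant, the negative log-likelihood is
$$\beta\sum_i\sum_{t\in C_i}d_\Delta(t,c_i)+\sum_i|C_i|\log Z_\beta(c_i).$$
Tropical $k$-means minimizes the first term only. It thereby omits a penalty on unresolved centroids, which reaches $\log\big((N-1)!\big)$ per tree at the star tree.

## 6. Outlook

We have determined the smallest possible neighbourhoods, but have not classified the extremal sets. For $N\ge4$, is every extremal set of positive volume for the sign $+$ an outgoing ball?

Outgoing balls have volume $R^m$ in the Bergman fan of every loopless matroid, whereas our potentials require a representation. Does Theorem 4.3 hold for all matroids? A counterexample would make the isoperimetric inequality an obstruction to representability.
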